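# COTYPE DETERMINES THE MINIMAX RATE OVER CONVEX CLASS PAIRS FOR BOUNDED PARTIALLY LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the shape of two convex nuisance classes affects estimation of a partially linear coefficient. Let $a,b$ be their approximation errors and $s,t$ their critical radii. Suppose their dual norms have cotypes $\kappa_\mu,\kappa_\pi\in[2,\infty]$, with conjugate exponents $p_\mu,p_\pi$ and polylogarithmic constants. Up to logarithmic factors, the worst-pair expected absolute risk is
$$n^{-1/2}+\big(a+s^2z^{2/\kappa_\mu-1}\big)\big(b+t^2z^{2/\kappa_\pi-1}\big),\qquad z=\max\{a,b,s^{p_\mu},t^{p_\pi}\}.$$
The known rates for unrestricted classes and for boxes are the two endpoints. Between them, the critical radius that permits root-$n$ estimation moves continuously from $n^{-1/4}$ to $n^{-1/8}$. When the four budgets vanish polynomially, one rule attains the rate without knowing the budgets or the cotypes. Cotype is also necessary: for every pair of Banach spaces, it determines the root-$n$ region of the associated stratified linear classes, up to its boundary. The main tool is a Sudakov inequality that gains a power of the dimension once a subspace is removed.

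## 1 INTRODUCTION

Guarantees for a partially linear coefficient usually describe each nuisance class by its approximation error and its critical radius. Write $a,b$ for the two approximation errors, $s,t$ for the two radii, and $q=n^{-1/2}$. Over unrestricted classes the minimax rate is now known to be
$$q+(a+s^2)(b+t^2)+(s\wedge t)^2+t(a\wedge t)+s(b\wedge s)\tag{1}$$
(Gu, 2026; Hu & Simchi-Levi, 2026; Anonymous, 2026). For $a=b=0$ and $s=t$, root-$n$ estimation therefore requires the familiar condition $s\lesssim n^{-1/4}$.

Anonymous (2026) also found that shape matters. Dictionary $\ell_1$ balls are as hard as unrestricted classes, but the last three terms of (1) disappear for boxes and Hilbert balls. Each faster case has its own estimator and proof. These examples leave open which property of a convex class is responsible, and which other rates can occur.

We show that the property is the Rademacher cotype of the norm dual to the class. Theorem 1 gives the minimax rate, up to logarithms, for all four budgets and both cotypes. Every finite cotype relaxes the $n^{-1/4}$ condition by a power of $n$, even if only one class has it. Theorem 2 gives a converse for every Banach space.

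The reason is a counting constraint. A hard instance hides $k$ bits in a nuisance direction that no subspace of small proportional dimension captures. We prove that about $n/k$ independent directions of this kind can all be correlated with one noise vector. Finite cotype places their random sum in a small multiple of the class, so the class must have large Rademacher complexity. Theorem 4 states this as an inequality for convex bodies. Our estimator removes the subspace it supplies and calibrates against what remains (Section 6).

## 2 EXPERIMENT AND THE COTYPE CERTIFICATE

We use the experiment of Anonymous (2026), restricted to convex classes. The covariate takes values in an infinite standard Borel space $\mathcal X$ and has unknown law. We observe $2n$ iid copies of $(X,T,Y)$, where
$$T=\pi_0(X)+u,\qquad Y=\beta_0T+\mu_0(X)+\varepsilon,\qquad \mathbb E(u\mid X)=0,\quad\mathbb E(\varepsilon\mid X,T)=0.$$
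Fix $\rho=(B_0,B_{\mathcal G},v_-,v_+,c_{\rm rad})$ with positive entries, $B_0\ge3$, $v_-\le v_+$ and $v_-<B_0^2$. We require $\beta_0\in[-3,3]$ and $\mathbb Eu^2\in[v_-,v_+]$, and that $Y,T,\mu_0(X),\pi_0(X),u,\varepsilon$ be bounded by $B_0$. The letters $c,C$ denote positive constants depending only on $\rho$, and $\ell=\log(en)$.

A *public pair* $\Gamma=(\mathcal G_\mu,\mathcal G_\pi)$ consists of two nonempty convex classes of Borel functions bounded by $B_{\mathcal G}$. Each has a countable core whose pointwise sequential limits include the whole class. Together with convexity, this makes the suprema below measurable. Put $\Delta\mathcal G=\mathcal G-\mathcal G$ and, with Rademacher signs $\epsilon_i$,
$$\mathfrak R_n(r;\mathcal G)=\mathbb E\sup\Big\{\frac1n\sum_{i=1}^n\epsilon_if(X_i):f\in\Delta\mathcal G,\ \|f\|_{L_2(P_X)}\le r\Big\}.$$
For $(a,s,b,t)\in[0,1]^4$, let $\mathcal P(\Gamma)$ contain the laws above that satisfy
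$$\inf_{g\in\mathcal G_\mu}\|g-\mu_0\|_{L_2(P_X)}\le a,\qquad \mathfrak R_n(r;\mathcal G_\mu)\le3c_{\rm rad}\,sr\quad(r\ge s,\ r>0),\tag{2}$$
and the same conditions for $(\mathcal G_\pi,\pi_0,b,t)$. The risk of a pair with $\mathcal P(\Gamma)\ne\varnothing$ is
$$R_n(\Gamma)=\inf_{\widehat\beta}\sup_{P\in\mathcal P(\Gamma)}\mathbb E_P|\widehat\beta-\beta_0|.$$

**Cotype.** For $x\in\mathcal X^n$, the imbalance of a weight vector $w\in\mathbb R^n$ is the seminorm
$$\|w\|_{\mathcal G,x}=\sup_{f\in\Delta\mathcal G}\sum_iw_if(x_i).$$
We say that $\mathcal G$ has *cotype $\kappa\in[2,\infty]$ with constant $\Lambda\ge1$* if, for every $x$ and every finite list $w^{(1)},\dots,w^{(m)}$,
$$\Big(\sum_j\|w^{(j)}\|_{\mathcal G,x}^\kappa\Big)^{1/\kappa}\le\Lambda\Big(\mathbb E\Big\|\sum_j\epsilon_jw^{(j)}\Big\|_{\mathcal G,x}^2\Big)^{1/2}.\tag{3}$$
This condition does not involve $P_X$ or the scale of the class. Standard facts about cotype give the following examples.

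- Every class has cotype $\infty$ with $\Lambda=1$.
- A linear class $\{x\mapsto\langle\theta,\Phi(x)\rangle:\|\theta\|_E\le1\}$ inherits the cotype of $E^*$, whatever the features. For $\ell_r$, $L_r$ and Schatten-$r$ balls with $r>1$, it is $\max\{2,r/(r-1)\}$.
- A Minkowski sum of any number of classes satisfying (3) satisfies it with constant $C\Lambda$. Indeed, the seminorms add, and the Minkowski and Kahane inequalities apply. Thus boxes and sums of Hilbert balls have cotype 2.
- A bounded Lipschitz ball on a separable metric space has cotype 2 with $\Lambda\le C\sqrt\ell$, because its restriction to $n$ points is a section of a cube of dimension at most $n^2$.

For $\kappa=(\kappa_\mu,\kappa_\pi)$, let $R_n^{\kappa,\Lambda}$ be the supremum of $R_n(\Gamma)$ over pairs with these cotypes and constant $\Lambda$.

## 3 SHARP RATE AND THE ROOT-$n$ BOUNDARY

Define $p_\nu\in[1,2]$ by $1/p_\nu+1/\kappa_\nu=1$, and put
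$$z=\max\{a,b,s^{p_\mu},t^{p_\pi}\},\qquad A_\kappa=a+s^2z^{2/\kappa_\mu-1},\qquad B_\kappa=b+t^2z^{2/\kappa_\pi-1},\qquad W_\kappa=A_\kappa B_\kappa .$$
All are zero when $z=0$. Since $s^2z^{2/\kappa_\mu-1}\le z$, with equality when $z=s^{p_\mu}$, and likewise for $t$,
$$z\le A_\kappa\vee B_\kappa\le2z.\tag{4}$$

**Theorem 1 (Cotype law).** *For all $n\ge1$, $(a,s,b,t)\in[0,1]^4$, $\kappa\in[2,\infty]^2$ and $\Lambda\ge2$,*
$$c\big\{q+n^{-4/\Lambda^2}\ell^{-1}W_\kappa\big\}\ \le\ R_n^{\kappa,\Lambda}\ \le\ C\big\{q+\Lambda^2\ell^{11}W_\kappa\big\}.$$
*In particular, the rate is $q+W_\kappa$ up to logarithms whenever $\Lambda$ lies between $2\sqrt\ell$ and a fixed power of $2\ell$.*

For $\kappa=(\infty,\infty)$, checking the four possible maximizers in $z$ shows that $q+W_\kappa$ has the order of (1). For $\kappa=(2,2)$ it is the box rate $q+(a+s^2)(b+t^2)$. When $a=b=0$ and $s=t$, the theorem gives the following values, up to logarithms.

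| Cotypes | $W_\kappa$ | Largest $s$ permitting root-$n$ |
|---|---|---|
| $(\infty,\infty)$ | $s^2$ | $n^{-1/4}$ |
| $(2,\infty)$ | $s^3$ | $n^{-1/6}$ |
| both equal to $p/(p-1)$ | $s^{2p}$ | $n^{-1/(4p)}$ |
| $(2,2)$ | $s^4$ | $n^{-1/8}$ |

**Every Banach space.** Theorem 1 concerns the worst shape with a given cotype. The next result shows that no other property of a norm moves the root-$n$ boundary. A *stratified $E$-class* has the form
$$\{x\mapsto\langle\theta_{\iota(x)},\Phi(x)\rangle:\ \theta_1,\dots,\theta_M\in E,\ \max_m\|\theta_m\|_E\le1\},$$
with strata $\iota:\mathcal X\to\{1,\dots,M\}$ and features $\Phi:\mathcal X\to E^*$. Finite centered boxes arise from $E=\mathbb R$. Let $R_n^{E_\mu,E_\pi}$ be the supremum of $R_n(\Gamma)$ over public pairs of this form.

**Theorem 2 (Root-$n$ classification).** *Let $E_\mu,E_\pi$ be nonzero real Banach spaces, and let $\kappa_\nu\in[2,\infty]$ be the infimum of the cotypes of $E_\nu^*$. Let each budget be zero or a fixed negative power of $n$, so that $W_\kappa\asymp n^{-\varsigma}$ for some $\varsigma\in(0,\infty]$.*

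1. *If $\varsigma>1/2$, then $R_n^{E_\mu,E_\pi}\asymp n^{-1/2}$.*
2. *If $\varsigma<1/2$, then $R_n^{E_\mu,E_\pi}\ge n^{-1/2+\epsilon}$ for some $\epsilon>0$ and all large $n$.*

Here the constants may depend on the spaces and exponents. The proof is in Appendix C.

## 4 INTERPOLATED LOWER BOUNDS

Suppose $0<z\le1$ and $nz^2\ge1/4$. Put $M=\lceil nz^2\rceil\le5nz^2$, and let $D$ be a power of two. Embed
$$S=\{1,\dots,M\}\times\{\pm1\}^{\log_2D}$$
in $\mathcal X$, let $P_X$ be uniform on $S$, and extend functions by zero elsewhere. With $\phi_1,\dots,\phi_D$ the Walsh characters, let $\mathcal Z$ consist of the $(2D)^M$ functions
$$\zeta(m,x)=\sigma_m\phi_{j_m}(x),\qquad\sigma_m\in\{\pm1\},\quad 1\le j_m\le D.$$
Each stratum thus hides its own character and sign.

**Lemma 3 (One testing family).** *There is $c_0=c_0(\rho)\in(0,1)$ with the following property. Let $0\le\eta,\gamma\le c_0z$ and $n(\eta\wedge\gamma)^2\le c_0D$. Let $\Gamma$ be a symmetric pair that meets both complexity certificates under this $P_X$. Suppose that, for every $\zeta\in\mathcal Z$, the function $2\eta\zeta$ is within $a$ of $\mathcal G_\mu$ and $\gamma\zeta$ is within $b$ of $\mathcal G_\pi$. Then $R_n(\Gamma)\ge c\eta\gamma$. Also, the zero pair has risk at least $cq$ for all $n$ and all budgets.*

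Appendix A proves the lemma. It remains to enclose $\mathcal Z$ in a class with the prescribed cotype and small complexity. We do so by interpolating between a dictionary ball and an $L_r$ ball.

**Proof of the lower bound in Theorem 1.** The zero pair handles $W_\kappa\le q$. Otherwise (4) gives $nz^2\ge1/4$. Take $D\in[n,2n)$, so that $|S|\le2n^2$. Put $r=\Lambda^2$ and $\Omega=|S|^{1/r}\le2n^{2/\Lambda^2}$.

On $\mathbb C^S$, let $F_0$ have as its unit ball the absolutely convex hull of $\mathcal Z$, and let $F_1=L_r(P_X)$. For $\theta=2/\kappa_\mu$, let $F_\theta$ be the complex interpolation space. Every vector and every linear functional satisfies
$$\|\cdot\|_\theta\le\|\cdot\|_0^{1-\theta}\|\cdot\|_1^\theta$$
in the respective norms. For a small $c_1\le1$, define
$$\mathcal G_\mu=\{f\in\mathbb R^S:\|f\|_{F_\theta}\le h_\mu\},\qquad h_\mu=\frac{c_1s^2z^{\theta-1}}{\Omega\sqrt\ell}.$$
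This class contains $h_\mu\mathcal Z$. Point evaluations have norm at most $\Omega$, so its envelope is at most $h_\mu\Omega\le c_1\le B_{\mathcal G}$.

*Cotype.* The map $(f_j)\mapsto\sum_j\epsilon_jf_j$ has norm at most 1 from $\ell_1(F_0)$ to $L_2(F_0)$. By Khintchine's inequality it has norm at most $\sqrt r$ from $\ell_2(F_1)$ to $L_2(F_1)$. Interpolation of vector-valued spaces (Bergh & Löfström, 1976, Theorem 5.1.2) bounds its norm from $\ell_{p_\mu}(F_\theta)$ to $L_2(F_\theta)$ by $r^{\theta/2}\le\Lambda$. For functionals $w_j$, we have
$$\sum_j\langle w_j,f_j\rangle=\mathbb E\Big\langle\sum_j\epsilon_jw_j,\sum_j\epsilon_jf_j\Big\rangle.$$
Maximizing over real $(f_j)$ in the unit ball of $\ell_{p_\mu}(F_\theta)$ gives (3).

*Complexity.* Let $\xi(f)=n^{-1}\sum_i\epsilon_if(X_i)$. The finite-class maximal inequality gives
$$\mathbb E\|\xi\|_{F_0^*}\le\sqrt{2M\log(2D)/n}\le Cz\sqrt\ell,$$
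while $\|\xi\|_{F_1^*}\le\Omega$. By Jensen's inequality, the complexity at every radius is at most
$$2h_\mu(Cz\sqrt\ell)^{1-\theta}\Omega^\theta\le Cc_1s^2\le3c_{\rm rad}s^2 .$$

*Assembly.* Define $\mathcal G_\pi$ and $h_\pi$ in the same way. Lemma 3 applies with $\eta=c_0(a+h_\mu)/2$ and $\gamma=c_0(b+h_\pi)/2$. It gives risk at least $cW_\kappa/(\Omega^2\ell)$. Taking the maximum with $cq$ completes the proof. □

The design is fixed throughout this construction, so the bound also holds when $P_X$ is known.

## 5 A SUDAKOV INEQUALITY MODULO A SUBSPACE

Let $Z$ be standard Gaussian in $\mathbb R^n$, and let $|\cdot|$ be the Euclidean norm. Put $\mathsf w(K)=\mathbb E\sup_{\theta\in K}\langle Z,\theta\rangle$. Let $\mathsf e_k(K)$ be the least radius at which $2^k$ balls cover $K$. Sudakov's inequality says that $\sqrt k\,\mathsf e_k(K)\le C\mathsf w(K)$. In this section constants are numerical.

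**Theorem 4 (Sudakov inequality under type).** *Let $K\subset\mathbb R^n$ be compact, convex and symmetric, with gauge $\|\cdot\|_K$. Let $p\in[1,2]$, $1/p+1/\kappa=1$ and $\mathsf T\ge1$. Suppose that*
$$\Big(\mathbb E\Big\|\sum_{i\le m}\epsilon_i\theta_i\Big\|_K^2\Big)^{1/2}\le\mathsf Tm^{1/p}\qquad\text{for all }m\text{ and all }\theta_1,\dots,\theta_m\in K.\tag{5}$$
*For all integers $k\ge1$ and $1\le d\le n$, there is an orthogonal projection $Q$, with kernel of dimension at most $d$, such that*
$$\sqrt k\,\mathsf e_k(QK)\le C\,\mathsf T\,\ell\,(k/d)^{1/\kappa}\,\mathsf w(K).\tag{6}$$

**Proof.** It suffices to bound $\mathsf w(QF)$ by the right side of (6) for every $F\subset K$ with at most $2^k$ points. Sudakov's inequality then rules out $2^k$ well-separated points in $QK$, which gives (6).

*Step 1: duality.* Consider Borel maps $\vartheta:\mathbb R^n\to K$ that are odd almost everywhere and take at most $2^{k+1}$ values. Let $\mathcal B$ be the convex hull of the matrices $\mathbb E[\vartheta(Z)Z^\top]$. Selecting a maximizer in $F\cup(-F)$ shows that, for every matrix $\mathsf A$ and every $F$ as above,
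$$\mathsf w(\mathsf AF)\le\sup_{\mathsf B\in\mathcal B}\operatorname{tr}(\mathsf{AB}).$$
By the minimax theorem,
$$\min_{\|I-\mathsf A\|_{\rm F}\le\sqrt d/2}\ \sup_{\mathsf B\in\mathcal B}\operatorname{tr}(\mathsf{AB})=\sup_{\mathsf B\in\mathcal B}\Big\{\operatorname{tr}\mathsf B-\frac{\sqrt d}2\|\mathsf B\|_{\rm F}\Big\}.\tag{7}$$
For a minimizer $\mathsf A$, at most $d$ singular values of $I-\mathsf A$ exceed $1/2$. Hence at most $d$ eigenvalues of $\mathsf A^\top\mathsf A$ are below $1/4$. Let $Q$ project off their eigenvectors. Then $|Qx|\le2|\mathsf Ax|$ for all $x$, and the Sudakov–Fernique comparison gives $\mathsf w(QF)\le2\mathsf w(\mathsf AF)$.

It remains to bound (7). Fix $\mathsf B\in\mathcal B$ with $\sigma:=\operatorname{tr}\mathsf B>\frac{\sqrt d}2\|\mathsf B\|_{\rm F}$. We must bound $\sigma$ by the right side of (6). Since $(k/d)^{1/\kappa}\ge n^{-1/2}$, we may assume $\sigma\ge\mathsf w(K)/\sqrt n$.

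Write $\mathsf B=\mathbb E[\vartheta_\omega(Z)Z^\top]$, where $\omega$ is a finitely valued index independent of $Z$. Let $\nu$ be the law of $(\omega,\vartheta_\omega(Z))$, and put $J=\lceil2\log_2(16n)\rceil$.

*Step 2: coupling with a perturbed Gaussian.* Suppose that $Z'$ has relative entropy at most $d/32$ with respect to the standard Gaussian law. We claim that it can be coupled with $(\omega,\theta)\sim\nu$ so that $\omega$ is independent of $Z'$ and
$$\mathbb E\langle Z',\theta\rangle\ge\sigma/(8J).\tag{8}$$

The inequality $W_2^2\le2\,\mathrm{KL}$ of Talagrand (1996a) couples $Z'$ with a standard Gaussian $G$ so that $\mathbb E|Z'-G|^2\le d/16$. Take an independent standard Gaussian $G'$ and an independent $\omega$. For $|x|\le1/2$, set
$$\theta_x=\vartheta_\omega\big(xG+\sqrt{1-x^2}\,G'\big),\qquad\psi(x)=\mathbb E\langle Z',\theta_x\rangle .$$
Each pair $(\omega,\theta_x)$ has law $\nu$. Let $\Pi_j$ be the $j$-th Hermite component of the odd function $\mathbb E_\omega\vartheta_\omega$. By Mehler's formula,
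$$\psi(x)=\sum_{j\text{ odd}}c_jx^j,\qquad c_j=\mathbb E\langle Z',\Pi_j(G)\rangle.$$
Since $\Pi_1(G)=\mathsf BG$,
$$c_1\ge\sigma-\frac{\sqrt d}4\|\mathsf B\|_{\rm F}\ge\sigma/2 .$$
Moreover $\max_K|\theta|\le\sqrt{\pi/2}\,\mathsf w(K)$ and $(\mathbb E|Z'|^2)^{1/2}\le\frac54\sqrt n$, so $|c_j|\le2n\sigma$.

Bernstein's inequality gives $|P'(0)|\le2J\max_{|x|\le1/2}|P(x)|$ for polynomials of degree at most $J$. Applying it to the truncation of $\psi$, and using $2^J\ge16nJ$, we obtain
$$\max_{|x|\le1/2}|\psi(x)|\ge\frac\sigma{4J}-2n\sigma2^{-J}\ge\frac\sigma{8J}.$$
Because $\psi$ is odd, some $x$ satisfies (8).

*Step 3: repeating the coupling.* Starting from $Z$, construct pairs $(\omega_i,\theta_i)$ for $i\le m=\lceil d/(128k)\rceil$ as follows. Condition on the finitely valued history $\mathcal H_{i-1}$ of earlier pairs. If the conditional law of $Z$ has relative entropy at most $d/32$, draw the next pair by the coupling of Step 2. Otherwise draw it from $\nu$ independently of $Z$.

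In either case the new pair has law $\nu$ given the history. Thus the $\theta_i$ are iid and symmetric. Also, $\omega_i$ is independent of $(Z,\mathcal H_{i-1})$, and $\theta_i$ has at most $2^{k+1}$ values given $\omega_i$. The chain rule for mutual information gives
$$I(Z;\mathcal H_{i-1})\le2k(m-1)\le d/64 .$$
The left side is the expected relative entropy of the conditional law of $Z$. By Markov's inequality, Step 2 is used at stage $i$ with probability at least $1/2$. Otherwise the conditional mean of $\langle Z,\theta_i\rangle$ is zero. Hence $\mathbb E\langle Z,\theta_i\rangle\ge\sigma/(16J)$.

The Gaussian Poincaré inequality gives $\mathbb E\sup_K\langle Z,\theta\rangle^2\le3\mathsf w(K)^2$. By Cauchy–Schwarz, symmetry and (5),
$$\frac{m\sigma}{16J}\le\mathbb E\Big\langle Z,\sum_{i\le m}\theta_i\Big\rangle\le\sqrt3\,\mathsf w(K)\,\mathsf Tm^{1/p}.$$
Therefore $\sigma\le CJ\mathsf Tm^{-1/\kappa}\mathsf w(K)$, as required. □

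## 6 CALIBRATION WITHOUT BUDGET OR COTYPE INPUTS

**Theorem 5 (Adaptation to budgets and geometry).** *For every $(\Gamma,\rho,n)$ there is one Borel rule $\widehat\beta$ with the following property. If $\Gamma$ has cotypes $\kappa$ with constant $\Lambda$, and the budgets satisfy*
$$\Lambda^2\ell^{11}(z\vee q)\le c_*\tag{9}$$
*for a sufficiently small $c_*=c_*(\rho)$, then*
$$\sup_{P\in\mathcal P(\Gamma)}\mathbb E_P|\widehat\beta-\beta_0|\le C(q+\Lambda^2\ell^{10}W_\kappa).$$

The rule uses the first $n$ observations. We identify functions with their sample vectors and write $\langle f,g\rangle_n=n^{-1}\sum_if_ig_i$. Set
$$J=\lceil\log_2n\rceil,\qquad d=\Big\lfloor\frac{v_-n}{16B_0^2(J+1)^2}\Big\rfloor,\qquad H=\frac{32B_0^2(4B_0+B_{\mathcal G})}{v_-}.$$

**Removing a subspace.** For $\nu\in\{\mu,\pi\}$, let $K_\nu\subset\mathbb R^n$ be the closure of the sampled class $\Delta\mathcal G_\nu$. For $0\le i\le J$, put
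$$K_{\nu i}=\{f\in K_\nu:\|f\|_n\le2^{1-i}B_{\mathcal G}\}.$$
For each $0\le j\le J$, choose a subspace $V_{\nu ij}$ of dimension at most $d$ and a set $N_{\nu ij}$ of at most $2^{2^j}$ vectors. Choose them to minimize, within $1/n$,
$$\sup_{f\in K_{\nu i}}\ \operatorname{dist}_n(f,\,N_{\nu ij}+V_{\nu ij}).\tag{10}$$
Let $V$ be the sum of these subspaces, and let $Q$ project onto $V^\perp$. Then $\dim V\le v_-n/(8B_0^2)$. This step uses only the covariates.

**Calibrating both residuals.** Let $\mathcal A_j$ contain the vectors $Q(f-f')$, where each of $f,f'$ is zero or belongs to some $N_{\nu ij'}$ with $j'\le j$. For a large numerical $C_0$, put $\lambda_j=C_0H\sqrt{(2^j+\ell)/n}$ and
$$\mathcal C=\{w\in V^\perp:\ |\langle w,f\rangle_n|\le\lambda_j\|f\|_n\ \text{ for all }j\le J,\ f\in\mathcal A_j\}.$$
For a response $y\in\mathbb R^n$, let $\widehat g_\nu(y)$ be its least-squares projection onto the closed sampled class $\mathcal G_\nu$. Let $\mathsf R_\nu(y)$ be the projection of $y-\widehat g_\nu(y)$ onto $\mathcal C$.

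**Rounding and inverting.** Let $U_i$ be independent and uniform on $[-1,1]$. For $\beta$ in the grid $\{-3,-3+q,\dots\}\cap[-3,3]$, set
$$Y_i^\beta=H\operatorname{sign}(Y_i-\beta T_i-HU_i),\qquad\Psi(\beta)=\langle\mathsf R_\pi(T),\mathsf R_\mu(Y^\beta)\rangle_n .$$
Output the first minimizer $\widehat\beta$ of $|\Psi|$. Averaging the output over $U$ gives a nonrandomized rule with no larger risk.

At the true coefficient, rounding turns the conditional mean restriction into conditional independence of $Y^\beta$ and $T$ given $X$. Both residuals can then be fitted on the rows that define $Q$, without sample splitting.

For the analysis, put $h=\sqrt{\ell/n}$, $\bar z=z\vee h$ and $\delta=\beta_0-\beta$. Since $|Y-\beta T|\le4B_0\le H$, we have $\mathbb E(Y^\beta\mid X,T)=\mu_0+\delta T$. Define
$$\xi_\beta=Y^\beta-\mu_0-\delta\pi_0,\qquad e_T=\mathsf R_\pi(T)-Qu,\qquad e_\beta=\mathsf R_\mu(Y^\beta)-Q\xi_\beta .$$

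**Lemma 6 (Residual errors).** *Under the hypotheses of Theorem 5, the following hold for all grid points with probability at least $1-C/n$:*
$$\|Qu\|_n^2\ge v_-/2,\qquad\|e_T\|_n\le C\Lambda\ell^5\bar z,\qquad\|e_\beta\|_n\le4B_0+B_{\mathcal G},$$
$$|\langle e_T,e_\beta\rangle_n|\le C\Lambda^2\ell^{10}\,(W_\kappa+\bar zh+\bar z|\delta|).$$

Appendix B derives the lemma from Theorem 4.

**Proof of Theorem 5.** Let $\bar u=\mathbb E(u\mid X,Y^\beta)$ and $m=\mu_0+\delta\pi_0$, so that $|m|\le4B_0\le H/2$. Given $X$, the variable $\xi_\beta$ takes two values, so $\bar u$ is linear in it. Hence, in each coordinate,
$$\bar u=\frac{\delta\,\mathbb E(u^2\mid X)}{H^2-m^2}\,\xi_\beta,\qquad|\bar u|\le\frac{2B_0^2|\delta|}H .$$
Both residuals and both errors lie in $V^\perp$. Expanding the product gives
$$\Psi(\beta)=\delta\|Qu\|_n^2+\delta\langle e_T,u\rangle_n+\langle\bar u,e_\beta\rangle_n+\langle e_T,e_\beta\rangle_n+N_\beta,$$
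where
$$N_\beta=\langle\mathsf R_\pi(T),\xi_\beta-\delta u\rangle_n+\langle e_\beta,u-\bar u\rangle_n .$$

The first term of $N_\beta$ is a weighted average of independent, bounded, centered variables given $(X,T)$. The second has the same form given $(X,Y^\beta)$. Both weight vectors always have $\|\cdot\|_n\le C$. Hoeffding's inequality gives
$$\mathbb P(|N_\beta|>x)\le4e^{-cnx^2}.\tag{11}$$

On the event of Lemma 6, the choice of $H$ gives $|\langle\bar u,e_\beta\rangle_n|\le v_-|\delta|/16$. Condition (9) gives $\Lambda^2\ell^{10}\bar z\le c_*$ and $\Lambda^2\ell^{10}\bar zh\le c_*q$. Write $\mathcal E=q+\Lambda^2\ell^{10}W_\kappa$. For small $c_*$,
$$\big|\Psi(\beta)-\delta\|Qu\|_n^2\big|\le|N_\beta|+v_-|\delta|/8+C\mathcal E .$$
Compare $\widehat\beta$ with a grid point $\beta^*$ within $q$ of $\beta_0$. This yields
$$\frac{v_-}4|\widehat\beta-\beta_0|\le|N_{\beta^*}|+\sum_\beta\Big(|N_\beta|-\frac{v_-}8|\beta-\beta_0|\Big)_++C\mathcal E .$$
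By (11), the first two terms have total expectation at most $Cq\sum_{j\ge0}e^{-cj^2}\le Cq$. The complementary event contributes at most $C/n$. □

**Proof of the upper bound in Theorem 1.** Under (9), apply Theorem 5. Otherwise use Theorem 1 of Anonymous (2026), which bounds $R_n(\Gamma)$ by $C$ times (1) for every pair in this experiment. The nuisance terms of (1) sum to at most
$$C\min\{a+s^2,\,b+t^2\}\le C(A_\kappa\wedge B_\kappa).$$
If $z\le q$, this is at most $Cq$ by (4). If $z>q$, it is at most $CW_\kappa/z$, and failure of (9) gives $1/z\le C\Lambda^2\ell^{11}$. □

## 7 RELATED WORK, LIMITATIONS, AND CONCLUSION

Gu (2025) posed the four-budget problem. Following Gu et al. (2026), the upper bound (1) was obtained by Gu (2026). Matching lower bounds are due to Hu & Simchi-Levi (2026) and Anonymous (2026). The latter paper is the closest to ours: it gives the box, Hilbert and dictionary rates, and we reuse its observation channels. Our stratumwise mixture calculation follows the approach of Robins et al. (2009).

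Partialling out a large subspace is classical (Donald & Newey, 1994; Cattaneo et al., 2018). The projection onto $\mathcal C$ is a Lasso residual, so the rule is related to Zhang & Zhang (2014), Bradic et al. (2019), double calibration (Liu et al., 2023) and TAME (Gu, 2026).

For $k=1$, Theorem 4 is a Kolmogorov-width bound of a classical kind, and for $p=2$ that case implies the others (Milman & Pisier, 1986; Pisier, 1989). Neykov (2025) uses such bounds for mean estimation over type-2 bodies, extending Donoho et al. (1990). For $p<2$, the width bound alone gives bias of order $n^{2/p-1}s^4$, which does not improve the $n^{-1/4}$ condition when $p\le4/3$. Related entropy estimates for subspaces of $L_r$ appear in Bourgain et al. (1989). We are not aware of (6) for general bodies of type $p<2$. Step 2 of its proof borrows the use of Bernstein's inequality from Pisier's (1980) bound on the Rademacher projection.

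**Limitations.** Our bounds match up to logarithms, whereas the earlier endpoint results match up to constants. For fixed $\Lambda$, the lower bound in Theorem 1 loses the factor $n^{-4/\Lambda^2}$; Theorem 2 shows that the root-$n$ boundary is still exact for each fixed pair of spaces. The lower bounds concern the worst pair in a family, and individual pairs can be easier. Adaptation is proved under (9). The rule uses exponentially large nets, and we make no computational claim.

**Conclusion.** Cotype explains why boxes are easier than dictionary balls and gives the rates between them. For convex classes of finite cotype, the $n^{-1/4}$ condition can be relaxed by an explicit power of $n$, and that power cannot be improved in general.

## A PROOF OF THE TESTING LEMMA

### A.1 Observation laws

Write $v=v_-$ and fix $L\in(\sqrt v,B_0)$. For small $(\beta,\pi,\mu)$, let $T\in\{-L,0,L\}$ and $Y\in\{\pm B_0/2\}$ have laws
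$$\Pr(T=\pm L\mid X)=\frac{v+\pi^2\pm L\pi}{2L^2},\qquad\Pr(Y=y\mid X,T)=\frac12\Big(1+\frac{\beta T+\mu}y\Big).$$
Then $\mathbb E(T\mid X)=\pi$, $\operatorname{Var}(T\mid X)=v$ and $\mathbb E(Y\mid X,T)=\beta T+\mu$. For small $c_0$, all six masses are at least $c$ and all envelopes hold. Taking $\pi=\mu=0$ and $\beta\in\{0,cq\}$ gives the assertion about the zero pair by the two-point method.

For $\zeta\in\mathcal Z$, label 0 has $(\beta,\pi,\mu)=(0,\gamma\zeta,\eta\zeta)$. Label 1 is as follows.

| Case | $(\beta,\pi,\mu)$ | $\Delta$ |
|---|---|---|
| $\eta\le\gamma$ | $(\Delta,\ \gamma\zeta,\ 0)$ | $\eta\gamma/(v+\gamma^2)$ |
| $\gamma<\eta$ | $(\Delta,\ -\gamma\zeta,\ \eta'\zeta)$, with $\eta'=\eta+\Delta\gamma\le2\eta$ | $2\eta\gamma/v$ |

By convexity and symmetry of the classes, all these laws belong to $\mathcal P(\Gamma)$.

When $\pi=\pm\gamma\zeta$, the mass of $T=\tau$ is $m_\tau\pm\zeta d_\tau$, where
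$$m_{\pm L}=\frac{v+\gamma^2}{2L^2},\qquad m_0=1-2m_L,\qquad d_\tau=\frac{\gamma\tau}{2L^2}.$$
Since $\zeta^2=1$, twice the mass of $(\tau,y)$ is affine in $\zeta$:

| Label | Constant term | Coefficient of $\zeta$ |
|---|---|---|
| 0 | $m_\tau+d_\tau\eta/y$ | $d_\tau+m_\tau\eta/y$ |
| 1, $\eta\le\gamma$ | $m_\tau+m_\tau\Delta\tau/y$ | $d_\tau(1+\Delta\tau/y)$ |
| 1, $\gamma<\eta$ | $m_\tau+(m_\tau\Delta\tau-d_\tau\eta')/y$ | $m_\tau\eta'/y-d_\tau(1+\Delta\tau/y)$ |

The choices of $\Delta$ make the constant terms equal. They define a common reference law $P_*$ for $(T,Y)$. Label $i$ has density $1+\zeta(X)g_i(T,Y)$ with respect to $P_X\otimes P_*$. From the last column, for small $c_0$,
$$\mathbb E_*g_i=0,\qquad|g_i|\le z/4,\qquad|g_0-g_1|\le\varrho:=C(\eta\wedge\gamma).$$

### A.2 Mixture distance

Draw $\zeta$ uniformly from $\mathcal Z$, and condition on the strata of all $2n$ observations. These have the same law under both labels, and given them the strata are independent. In a stratum with $k$ observations, the mixture density is
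$$L_i=\mathbb E_{\sigma,j}\prod_{l\le k}\{1+\sigma\phi_j(x_l)g_i(T_l,Y_l)\}=1+\sum_{I\ne\varnothing,\ |I|\text{ even}}\psi_I\prod_{l\in I}g_i(T_l,Y_l),$$
where $\psi_I=D^{-1}\sum_j\prod_{l\in I}\phi_j(x_l)$.

Walsh orthogonality gives $\mathbb E\psi_I^2=1/D$. Terms with different $I$ are orthogonal under the reference law. Telescoping the products and using $r^2\le4^r$, we get
$$\mathbb E_*(L_0-L_1)^2\le\frac{\varrho^2}D\sum_{r\ge1}\binom krr^2\Big(\frac z4\Big)^{2r-2}\le\frac{16\varrho^2}{Dz^2}e^{kz^2/4}.$$
The arithmetic–geometric mean inequality over $\sigma$ gives
$$L_1\ge\prod_{l\le k}\{1-g_1(T_l,Y_l)^2\}^{1/2}\ge e^{-kz^2/16}.$$
Hence the relative entropy in this stratum is at most
$$\mathbb E_*\frac{(L_0-L_1)^2}{L_1}\le\frac{16\varrho^2}{Dz^2}e^{5kz^2/16}.$$

The count $k$ is binomial with parameters $2n$ and $1/M$. Since $M\ge nz^2$, we have $\mathbb Ee^{5kz^2/16}\le e^{5/4}$. Summing over the $M\le5nz^2$ strata bounds the total relative entropy by
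$$Cn(\eta\wedge\gamma)^2/D\le Cc_0.$$
For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$. Thresholding any estimator at $\Delta/2$ shows that its maximal risk is at least $\Delta/8\ge c\eta\gamma$. □

## B PROOF OF THE RESIDUAL LEMMA

To make the rule Borel, restrict (10) to rational nets and rationally spanned subspaces, and take the first qualifying choice. The infimum is unchanged by continuity. The supremum in (10) can be taken over core differences in the open ball, which are dense in $K_{\nu i}$ by convexity. Condition (9) makes $n$ large, so $d\ge1$ and $n/d\le C\ell^2$.

We treat the two sides together. Suppress $\nu$, and let $(y,m,\xi,\bar a,s,\kappa)$ stand for either
$$(Y^\beta,\ \mu_0+\delta\pi_0,\ \xi_\beta,\ a+h+|\delta|,\ s,\ \kappa_\mu)\qquad\text{or}\qquad(T,\ \pi_0,\ u,\ b+h,\ t,\ \kappa_\pi).$$
Then $y=m+\xi$. Given the covariates, the $\xi_i$ are independent, centered and bounded by $2H$. Put $\bar s=s+h$ and $e=\mathsf R(y)-Q\xi$.

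### B.1 Probability events

**Covariates.** Outside probability $C/n$, Bernstein's inequality and (2) give a fixed $g\in\mathcal G$ with $\|m-g\|_n\le C\bar a$, simultaneously for all grid points.

We use two facts for a bounded star-shaped class, each valid outside probability $e^{-\ell}$ (Bartlett et al., 2005, Lemmas 3.6 and A.4).

- If $r^2\ge C\{\mathfrak R_n(r;\mathcal G)+h^2\}$, the empirical $r$-ball of $\Delta\mathcal G$ lies in its population $\sqrt2r$-ball.
- The empirical Rademacher average of a fixed class is at most twice its mean plus $Ch^2$.

By (2), the first applies at $r=C\bar s$. Apply the second to the resulting population ball. Rescaling by convexity then gives
$$\mathbb E_\epsilon\sup\{\langle\epsilon,f\rangle_n:f\in K,\ \|f\|_n\le r\}\le C\bar sr\qquad(r\ge\bar s).\tag{12}$$
Fix covariates for which these bounds hold on both sides.

**Noise.** Since $\log|\mathcal A_j|\le C(2^j+\ell)$ with a numerical constant, Hoeffding's inequality and a union bound give
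$$Q\xi\in\tfrac12\mathcal C\tag{13}$$
outside conditional probability $Cn^{-2}$.

By symmetrization, contraction and (12), the function
$$\xi\mapsto\sup\{\langle\xi,f\rangle_n:f\in K,\ \|f\|_n\le\bar s\}$$
has mean at most $C\bar s^2$. It is convex and $\bar s/\sqrt n$-Lipschitz. Convex Lipschitz functions of bounded independent variables have subgaussian concentration (Talagrand, 1996b). So this supremum is at most $C\bar s^2$ outside probability $Cn^{-2}$.

The least-squares inequality $\|\widehat g-g\|_n^2\le\langle m-g+\xi,\widehat g-g\rangle_n$ now gives
$$\|\widehat g-g\|_n\le C(\bar a+\bar s).\tag{14}$$
A union bound extends (13) and (14) to all $O(\sqrt n)$ grid points.

Finally, $\|u\|_n^2\ge3v_-/4$ outside probability $C/n$. Also,
$$\mathbb E\big(\|(I-Q)u\|_n^2\mid X_{1:n}\big)\le B_0^2\dim V/n\le v_-/8 .$$
Convex concentration gives $\|(I-Q)u\|_n^2\le v_-/4$ outside probability $C/n$. Hence $\|Qu\|_n^2\ge v_-/2$. The rest of the proof is deterministic.

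### B.2 From cotype to covering radii

The norm dual to the gauge of $K$ is the one in (3). For a normed space $E$, the type-$p$ constant is at most the cotype-$\kappa$ constant of $E^*$ times the norm of the Rademacher projection. That norm is at most $C\log(e\dim E)$ (Maurey & Pisier, 1976; Pisier, 1980). Thus $K$ satisfies (5) with $\mathsf T=C\Lambda\ell$. Intersecting with a Euclidean ball adds at most 1 to $\mathsf T$, because the new gauge is the maximum of the two gauges.

By (14), $f=g-\widehat g$ lies in some $K_i$ defined by a radius at most $C(\bar a+\bar s)$. A Gaussian average is at most $C\sqrt\ell$ times the corresponding Rademacher average, so (12) gives
$$\mathsf w(K_i)\le Cn\sqrt\ell\,\bar s(\bar a+\bar s).$$
Apply Theorem 4 with $k=2^j$, use $(n/d)^{1/\kappa}\le C\ell$, and divide distances by $\sqrt n$. The radius (10) is at most
$$\eta_j:=C\Lambda\ell^{7/2}\,\bar s(\bar a+\bar s)\,(2^j/n)^{1/\kappa-1/2}.\tag{15}$$
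The selection tolerance is absorbed because $\bar s^2\ge1/n$.

### B.3 Chaining

For $r>0$, define the seminorm
$$[x]_r=\sup\{\langle w,x\rangle_n:w\in\mathcal C,\ \|w\|_n\le r\}.$$
Convexity gives $[x]_{Lr}\le L[x]_r$ for $L\ge1$. Fix $r\in[\bar z,1]$ with $\bar a\le8r$, and put
$$\alpha=\bar a+s^2r^{2/\kappa-1}\le9r .$$

Choose net points $f_j$ with $\|Q(f-f_j)\|_n\le\eta_j$, and set $f_{-1}=0$. Two balls of radius $\eta_0$ cover the segment $[-Qf,Qf]$, so $\|Qf\|_n\le2\eta_0$. Consequently, for every $j\ge0$, the vector $Q(f_j-f_{j-1})\in\mathcal A_j$ has norm at most $3\eta_j$.

Let $j_*$ be the largest index with $2^{j_*}\le nr^2$. Since $\lambda_j\le C\sqrt{\ell2^j/n}$, telescoping and (15) give
$$[f]_r\le3\sum_{j\le j_*}\lambda_j\eta_j+r\eta_{j_*}\le C\Lambda\ell^5\,\bar s(\bar a+\bar s)\,r^{2/\kappa}.$$
Now $\bar s\le2r^{1-1/\kappa}$, so $\bar s\bar ar^{2/\kappa}\le2\bar ar$. Also $h^2\le\bar ar$, so $\bar s^2r^{2/\kappa}\le2r\alpha$. Adding $[m-g]_r\le C\bar ar$, we obtain
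$$[m-\widehat g]_r\le C_1\Lambda\ell^5r\alpha$$
for a constant $C_1\ge1$ common to both sides. Put $L=9C_1\Lambda\ell^5$, $R=Lr$ and $\Theta=L^2r\alpha/9$. Then
$$[m-\widehat g]_R\le\Theta\le R^2.\tag{16}$$

### B.4 The projection

Let $w=\mathsf R(y)$ and
$$\widehat m=Q(y-\widehat g)-w=Q(m-\widehat g)-e.$$
The variational inequality for projection onto $\mathcal C$ says that
$$N:=\sup_{w'\in\mathcal C}\langle\widehat m,w'\rangle_n=\langle\widehat m,w\rangle_n\ge0 .$$
By (13), $e\in\frac32\mathcal C$ and $\langle\widehat m,e\rangle_n\ge N/2$. Together with (16), this gives
$$\|e\|_n^2+\frac N2\le\langle e,m-\widehat g\rangle_n\le\max\Big\{\frac32,\frac{\|e\|_n}R\Big\}\Theta .$$
The first inequality implies $\|e\|_n\le\|m-\widehat g\|_n\le4B_0+B_{\mathcal G}$. Since $\Theta\le R^2$, the two inequalities together imply
$$\|e\|_n\le\tfrac32R,\qquad N\le3\Theta,\qquad[e]_R\le[m-\widehat g]_R+N\le4\Theta.\tag{17}$$

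On the treatment side, taking $r=\bar z$ gives $\|e_T\|_n\le C\Lambda\ell^5\bar z$.

For the inner product, take $r=\bar z\vee(|\delta|/6)$ on both sides. By (17), two thirds of either error is an admissible vector in the definition of $[\cdot]_R$. Therefore
$$|\langle e_T,e_\beta\rangle_n|\le\tfrac32\min\{[e_T]_R,[e_\beta]_R\}\le CL^2r\min\{B_\kappa+h,\ A_\kappa+h+|\delta|\}.$$
Here we used $r\ge z$ and $2/\kappa-1\le0$. Finally, $r\le\bar z+|\delta|$, and (4) gives
$$B_\kappa+h\le3\bar z,\qquad\bar z(A_\kappa\wedge B_\kappa)\le W_\kappa+2\bar zh.$$
The right side is thus at most $CL^2(W_\kappa+\bar zh+\bar z|\delta|)$. □

## C PROOF OF THE ROOT-$n$ CLASSIFICATION

**The case $\varsigma>1/2$.** A stratified class is a Minkowski sum of linear $E_\nu$-classes. It therefore has every cotype $\kappa'_\nu>\kappa_\nu$, and cotype $\infty$, with a constant depending only on $E_\nu$ and $\kappa'_\nu$. The exponent of $W_\kappa$ is continuous in $(1/\kappa_\mu,1/\kappa_\pi)$. Choose admissible cotypes for which it still exceeds $1/2$, and apply Theorem 1. The zero pair supplies the lower bound.

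**The case $\varsigma<1/2$.** By (4), $nz^2\to\infty$. Fix $\epsilon_1>0$ with $2\epsilon_1<1/2-\varsigma$. Choose $\epsilon_2\in(0,\epsilon_1)$ larger than $2\epsilon_1/\kappa_\nu$ for each side with $\kappa_\nu>2$. Use the design of Section 4, with
$$z^{-2}n^{2\epsilon_1}\le D<2z^{-2}n^{2\epsilon_1},\qquad h_\mu=n^{-\epsilon_2}s^2z^{2/\kappa_\mu-1}\le n^{-\epsilon_2}z .$$
We construct a symmetric stratified $E_\mu$-class that contains $h_\mu\mathcal Z$ and, for large $n$, meets the envelope and complexity conditions. If $s=0$, the zero class suffices.

If $\kappa_\mu=2$, make each point of $S$ a stratum and use a constant feature of norm $h_\mu$. This is the box of half-width $h_\mu$. Its complexity is at most $2h_\mu=o(s^2)$.

If $\kappa_\mu>2$, then $E_\mu^*$ is infinite-dimensional. By the theorem of Maurey & Pisier (1976), it contains vectors $e_1,\dots,e_D$ with
$$\|x\|_{\kappa_\mu}\le\Big\|\sum_jx_je_j\Big\|\le2\|x\|_{\kappa_\mu}\qquad(x\in\mathbb R^D).$$
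Use the $M$ strata of $S$ and the features $\Phi(m,x)=2h_\mu\sum_j\phi_j(x)e_j$.

Each coordinate functional on the span of the $e_j$ has norm at most 1. The dual of this finite-dimensional span is isometrically a quotient of $E_\mu$. Hence, for each $j$, some $\theta$ in the unit ball of $E_\mu$ has $\langle\theta,e_{j'}\rangle=\frac12\mathbf 1\{j'=j\}$. The class therefore contains $h_\mu\mathcal Z$. Its envelope is at most
$$4h_\mu D^{1/\kappa_\mu}\le8z^{1-2/\kappa_\mu}n^{2\epsilon_1/\kappa_\mu-\epsilon_2}\to0 .$$
In each stratum, use $\|x\|_{\kappa_\mu}\le D^{1/\kappa_\mu}\|x\|_\infty$ and the finite-class maximal inequality. The complexity at every radius is then at most
$$Ch_\mu D^{1/\kappa_\mu}\sqrt{M\log(2D)/n}\le Cs^2\,n^{2\epsilon_1/\kappa_\mu-\epsilon_2}\sqrt\ell=o(s^2).$$

Construct $\mathcal G_\pi$ in the same way. Start from $\eta=\frac12n^{-\epsilon_2}A_\kappa$ and $\gamma=\frac12n^{-\epsilon_2}B_\kappa$. Both are $o(z)$, and they satisfy $2\eta\le a+h_\mu$ and $\gamma\le b+h_\pi$. If the smaller exceeds $\sqrt{c_0D/n}$, reduce it to that value. The larger is at least $\frac12n^{-\epsilon_2}z$ by (4). For large $n$, Lemma 3 gives
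$$R_n^{E_\mu,E_\pi}\ge c\min\{n^{-2\epsilon_2}W_\kappa,\ q\,n^{\epsilon_1-\epsilon_2}\}.$$
Both terms exceed $q$ by a positive power of $n$. □
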